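\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ft}{\mathrm{ft}}
\newcommand{\fft}{f^{\ft}}
\newcommand{\Kft}{K^{\ft}}
\newcommand{\hatf}{\widehat{f}}
\newcommand{\hatfft}{\widehat{f}^{\,\ft}}
\newcommand{\hatr}{\widehat{r}}
\newcommand{\hatPsi}{\widehat{\Psi}}
\newcommand{\tildePsi}{\widetilde{\Psi}}

\title{Functional Multi-Reference Alignment without Chaining}
\author{Claude}
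\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main recovery guarantee of Al-Ghattas, Little, Sanz-Alonso, and Sweeney for functional multi-reference alignment (MRA). The error of their deconvolution estimator is controlled by the $L^1$ error of the sample autocorrelation, and Jensen's inequality reduces the concentration of this quantity to a scalar computation. No empirical process theory is needed. The proof also yields a stronger theorem for the same estimator: the noise enters only through its largest marginal variance, and the rate exponent improves from $(\beta-d)/(3\beta+1)$ to $(\beta-d)/(2\beta+1)$.
\end{abstract}

\section{Introduction}

\subsection{Aim}
This paper revisits the error analysis of functional MRA, in which a compactly supported function $f$ on $\R^d$ is to be recovered from $N$ randomly translated copies corrupted by Gaussian noise. Al-Ghattas, Little, Sanz-Alonso, and Sweeney \cite{ALSS} introduced an estimator $\hatf$ based on Kotlarski's formula. Their main result, \cite[Theorem 3.6]{ALSS}, states that if $|\fft|$ decays at polynomial order $\beta>d$, then with high probability
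\begin{equation}\label{eq:target}
\|\hatf-f\|_\infty\lesssim \rho_N\|f\|_\infty^{-1}h^{-2\beta-d-1}+\|f\|_\infty h^{\beta-d}.
\end{equation}
Here $h$ is a bandwidth, and $\rho_N$ is a sampling error that involves the expected supremum of the observed process. Our aim is to prove \eqref{eq:target} by elementary means. Beyond calculus and basic Fourier analysis, we use only the inequalities of Cauchy--Schwarz, Jensen, and Markov.

\subsection{Comparison between the two proofs}
Both proofs bound the error of the second moments, propagate it through Kotlarski's formula, and add the bias of the kernel. The main simplification is in the first step.

\subsubsection{Concentration}
In \cite{ALSS}, the sample autocorrelation is controlled in the supremum norm. This takes a sub-Gaussian framework in Sobolev space, Mendelson's generic chaining bound for product processes \cite{Mendelson}, an estimate of Talagrand's $\gamma_2$ functional, and a second empirical process bound to handle the nonzero mean. However, the estimator sees the sample autocorrelation only through integrals against bounded functions, so an $L^1$ bound is enough. An $L^1$ norm is an average of pointwise errors, and by Jensen's inequality it inherits their exponential moments.

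\subsubsection{Stability and bias}
The stability analysis in \cite{ALSS} estimates three remainder terms and uses a lemma from \cite{KO} on the regularized denominator. We observe that the regularization is inactive on the event of interest. The error in the integrand is then a single fraction. For the bias, one change of variables replaces the division into frequency regions.

\subsection{Recovery guarantees for MRA and deconvolution}
In discrete MRA with noise level $\sigma$, generic signals require of order $\sigma^6$ samples under uniform shifts \cite{Perry}, while order $\sigma^4$ suffices under aperiodic shifts \cite{Abbe}. The functional theory of \cite{ALSS} builds on deconvolution from repeated measurements, where Li and Vuong \cite{LV} turned Kotlarski's identity \cite{Kotlarski} into an estimator. Comte and Kappus \cite{CK} regularized that estimator following Neumann \cite{Neumann} and bounded its integrated risk under moment conditions. Uniform rates were obtained in \cite{KO} and sharpened in \cite{CZ}. Most recently, Little, Sanz-Alonso, Sweeney, and Yang \cite{LSSY} analyzed the same formula in multi-target detection. They obtain an $L^2$ rate with exponent $(\beta-d/2)/(2\beta+1)$, assuming that $\nabla\fft/\fft$ is bounded. The same assumption gives the improved Fourier bound in \cite[Theorem 3.4]{ALSS}. We show that it holds automatically.

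The individual tools used here are classical. The scalar computation in Lemma \ref{lem:concentration} is the usual proof of Bernstein's inequality for sub-exponential variables \cite[Chapter 2]{Vershynin}, and averaging it by convexity is a standard device. Lemma \ref{lem:logder} combines Peetre's inequality with the cutoff argument behind Bernstein's derivative bound for band-limited functions. Writing the error of a logarithmic derivative as one quotient is familiar in nonparametric estimation; see, for example, \cite[(5.5)]{DK}. The overall scheme and the identity $\hatfft=\fft e^{\Delta}$ are taken from \cite{ALSS} and the deconvolution literature. Our contribution is to show that these tools suffice for the full theorem.

\subsection{Outline and main contributions}
\begin{itemize}
\item Section \ref{sec:setting} recalls the model and the estimator, and derives Kotlarski's formula.
\item Section \ref{sec:theory} proves our error bound (Theorem \ref{thm:space}) and deduces the main theorem of \cite{ALSS} (Corollary \ref{cor:source}). It also shows that, at a fixed confidence level, a sample size independent of the noise lengthscale suffices (Corollary \ref{cor:noise}).
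\item Appendix \ref{app} proves the two lemmas used in Section \ref{sec:theory}. No result from the references is used in any proof.
\end{itemize}
The separate algorithm of \cite[Section 4]{ALSS}, for signals whose Fourier transform has zeros, is not considered here.

\section{MRA: setting and estimator}\label{sec:setting}

\subsection{Problem setting}
Let $D:=[-1,1]^d$. The data $y_1,\dots,y_N$ are independent copies of
\[
y(t)=f(t-\zeta)+\eta(t),\qquad t\in D,
\]
where the shift $\zeta$ and the noise $\eta$ are independent and the covariance function $k_\eta$ of $\eta$ is known. We write $g^{\ft}(\omega):=\int g(t)e^{-i\omega\cdot t}\,dt$, extending functions on $D$ by zero. The Euclidean norm is denoted by $|\cdot|$, and the dot product on $\C^d$ involves no conjugation. The following assumption is in force throughout.

\begin{assumption}[Standing assumption]\label{ass:standing}\leavevmode
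\begin{enumerate}
\item[(i)] The signal $f:\R^d\to\R$ is continuous, vanishes outside $[-\frac12,\frac12]^d$, and has $\fft(0)=1$.
\item[(ii)] The noise $\eta$ is a jointly measurable centered Gaussian process with $\|k_\eta\|_\infty<\infty$.
\item[(iii)] The shift $\zeta$ takes values in $[-\frac12,\frac12]^d$ and has mean zero.
\end{enumerate}
\end{assumption}

This is weaker than \cite[Assumption 3.1]{ALSS}, which places $f$ and the paths of $\eta$ in $H^s(D)$ with $s>d/2$. Under that assumption both are continuous, and hence so is the variance of $\eta$. Note that (i) implies $\|f\|_\infty\ge1$.

\subsection{Identification from second moments}
Set $k_{\eta^{\ft}}(\omega_1,\omega_2):=\E[\eta^{\ft}(\omega_1)\overline{\eta^{\ft}(\omega_2)}]$. Since $y^{\ft}(\omega)=e^{-i\omega\cdot\zeta}\fft(\omega)+\eta^{\ft}(\omega)$, we have
\[
\Psi(\omega_1,\omega_2):=\E\bigl[y^{\ft}(\omega_1)\overline{y^{\ft}(\omega_2)}\bigr]-k_{\eta^{\ft}}(\omega_1,\omega_2)
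=\fft(\omega_1)\overline{\fft(\omega_2)}\;\E\bigl[e^{-i(\omega_1-\omega_2)\cdot\zeta}\bigr].
\]
Let $\nabla_1$ denote the gradient in $\omega_1$. A single argument will mean evaluation on the diagonal: $\Psi(\omega):=\Psi(\omega,\omega)=|\fft(\omega)|^2$ and $\nabla_1\Psi(\omega):=(\nabla_1\Psi)(\omega,\omega)$. The next statement is the form of Kotlarski's formula in \cite[Theorem 2.1]{ALSS}.

\begin{proposition}[Identification]\label{prop:kotlarski}
Suppose that $\fft$ has no zeros, and let $L:=\nabla\fft/\fft$. Then
\[
\nabla_1\Psi(\omega)=L(\omega)\Psi(\omega),\qquad
\fft(\omega)=\exp\Bigl(\int_0^1L(\alpha\omega)\cdot\omega\,d\alpha\Bigr).
\]
\end{proposition}

\begin{proof}
The first identity is the product rule together with $\E\zeta=0$. The second holds because $\varphi(\alpha):=\fft(\alpha\omega)$ solves the linear equation $\varphi'=(L(\alpha\omega)\cdot\omega)\varphi$ with $\varphi(0)=1$.
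\end{proof}

\subsection{The estimator}
We analyze \cite[Algorithm 2.1]{ALSS} without modification.

\begin{algorithm}[MRA via deconvolution]\label{alg}
Given a kernel $K$ and a bandwidth $h>0$, compute
\begin{align*}
\hatPsi(\omega_1,\omega_2)&:=\frac1N\sum_{n=1}^Ny_n^{\ft}(\omega_1)\overline{y_n^{\ft}(\omega_2)}-k_{\eta^{\ft}}(\omega_1,\omega_2),
&\tildePsi(\omega)&:=\frac{\hatPsi(\omega)}{1\wedge\sqrt N|\hatPsi(\omega)|},\\
\hatfft(\omega)&:=\exp\Bigl(\int_0^1\frac{\nabla_1\hatPsi(\alpha\omega)}{\tildePsi(\alpha\omega)}\cdot\omega\,d\alpha\Bigr),
&\hatf(t)&:=\int_{\R^d}e^{i\omega\cdot t}\hatfft(\omega)\Kft(h\omega)\,\frac{d\omega}{(2\pi)^d}.
\end{align*}
\end{algorithm}

The convention chosen for $\tildePsi$ at zeros of $\hatPsi$ will play no role. Let $r_y(t,t'):=\E[y(t)y(t')]$ and $\hatr_y(t,t'):=N^{-1}\sum_{n}y_n(t)y_n(t')$. By Fubini's theorem,
\[
(\hatPsi-\Psi)(\omega_1,\omega_2)=\iint_{D\times D}(\hatr_y-r_y)(t,t')\,e^{-i\omega_1\cdot t+i\omega_2\cdot t'}\,dt\,dt'.
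\]
Applying $\nabla_1$ multiplies the integrand by $-it$, and $|t|\le\sqrt d$ on $D$. Hence, at all frequencies,
\begin{equation}\label{eq:L1}
|\hatPsi-\Psi|\le\|\hatr_y-r_y\|_{L^1(D\times D)},\qquad
|\nabla_1(\hatPsi-\Psi)|\le\sqrt d\,\|\hatr_y-r_y\|_{L^1(D\times D)}.
\end{equation}

\section{Theoretical guarantees}\label{sec:theory}
Subsection \ref{sec:bound} bounds the error of Algorithm \ref{alg}, and Subsection \ref{sec:snr} discusses the role of the noise. Constants in $\lesssim$ and $\asymp$ may depend only on $d$, on the parameters $\beta,c,C$ of Assumption \ref{ass:smooth}, and on the kernel and its order. The smallness constants $c_0,c_0'$ depend only on $d,\beta,c,C$. The constants in the proofs of \cite{ALSS} absorb the same parameters.

\subsection{Error bound for Algorithm \ref{alg}}\label{sec:bound}
Given a confidence parameter $\tau\ge1$, we set
\[
v:=\|f\|_\infty^2+\|k_\eta\|_\infty,\qquad \delta_N:=8\cdot4^d\,v\sqrt{\tau/N}.
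\]
Since $\|f\|_\infty\ge1$, we always have $\delta_N\ge N^{-1/2}$. The following lemma is the only probabilistic step.

\begin{lemma}[Concentration in $L^1$]\label{lem:concentration}
If $1\le\tau\le N$, then $\|\hatr_y-r_y\|_{L^1(D\times D)}\le\delta_N$ with probability at least $1-2e^{-\tau}$.
\end{lemma}

To pass to the Fourier domain, we impose the same smoothness condition as \cite[Assumption 3.3]{ALSS}.

\begin{assumption}[Smoothness]\label{ass:smooth}
For some $\beta>0$ and $0<c\le C$,
\[
c\|f\|_\infty(1+|\omega|)^{-\beta}\le|\fft(\omega)|\le C\|f\|_\infty(1+|\omega|)^{-\beta},\qquad\omega\in\R^d.
\]
\end{assumption}

\begin{lemma}[Logarithmic derivative]\label{lem:logder}
Under Assumption \ref{ass:smooth}, $\sup_{\omega\in\R^d}|L(\omega)|\lesssim1$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app}. We write $\Omega_h:=[-h^{-1},h^{-1}]^d$.

\begin{theorem}[Recovery in Fourier domain]\label{thm:fourier}
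Under Assumption \ref{ass:smooth}, there is $c_0\in(0,1]$ with the following property. If $\tau\ge1$ and $h\in(0,1)$ satisfy
\begin{equation}\label{eq:small}
\delta_N\le c_0\|f\|_\infty^2h^{2\beta+1},
\end{equation}
then, with probability at least $1-2e^{-\tau}$,
\[
\sup_{\omega\in\Omega_h}|\hatfft(\omega)-\fft(\omega)|\lesssim\delta_N\|f\|_\infty^{-1}h^{-\beta-1}.
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:small} forces $\tau\le N$, so we may work on the event of Lemma \ref{lem:concentration}. On $\Omega_h$ we have $1+|\omega|\lesssim h^{-1}$, and so $\Psi=|\fft|^2\gtrsim\|f\|_\infty^2h^{2\beta}$. For $c_0$ small this gives $\Psi\ge2\delta_N$. Then, by \eqref{eq:L1},
\[
|\hatPsi|\ge\Psi/2\ge\delta_N\ge N^{-1/2}\qquad\text{on }\Omega_h.
\]
In particular, $\tildePsi=\hatPsi$ on $\Omega_h$. Because $\nabla_1\Psi=L\Psi$, the error in the integrand of Kotlarski's formula is
\[
e_N:=\frac{\nabla_1\hatPsi}{\tildePsi}-L=\frac{\nabla_1(\hatPsi-\Psi)-L\,(\hatPsi-\Psi)}{\hatPsi}\qquad\text{on }\Omega_h,
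\]
and \eqref{eq:L1} and Lemma \ref{lem:logder} give $|e_N|\lesssim\delta_N/\Psi$ there.

Fix $\omega\in\Omega_h$. By Proposition \ref{prop:kotlarski}, $\hatfft(\omega)=\fft(\omega)e^{\Delta}$ with $\Delta:=\int_0^1e_N(\alpha\omega)\cdot\omega\,d\alpha$. Assumption \ref{ass:smooth} and \eqref{eq:small} yield
\[
|\Delta|\lesssim\delta_N\|f\|_\infty^{-2}(1+|\omega|)^{2\beta+1}\lesssim c_0.
\]
Thus $|\Delta|\le1$ for $c_0$ small, in which case $|e^\Delta-1|\le2|\Delta|$. We conclude that
\[
|\hatfft(\omega)-\fft(\omega)|\le2|\fft(\omega)||\Delta|\lesssim\delta_N\|f\|_\infty^{-1}(1+|\omega|)^{\beta+1}\lesssim\delta_N\|f\|_\infty^{-1}h^{-\beta-1}.\qedhere
\]
\end{proof}

It remains to invert the Fourier transform. The next assumption covers every kernel allowed by \cite[Assumption 3.5]{ALSS}.

\begin{assumption}[Deconvolution kernel]\label{ass:kernel}
For a positive integer $p$, the kernel satisfies $\int(1+|t|^p)|K(t)|\,dt<\infty$, $\int K(t)\,dt=1$, and $\int t^\nu K(t)\,dt=0$ for all multi-indices $\nu$ of order $1,\dots,p-1$. Moreover, $\Kft$ vanishes outside $[-1,1]^d$.
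\end{assumption}

\begin{theorem}[Recovery in spatial domain]\label{thm:space}
Let Assumptions \ref{ass:smooth} and \ref{ass:kernel} hold with $d<\beta<p+d$, and let $\tau\ge1$ and $h\in(0,1)$ satisfy \eqref{eq:small}. Then, with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:main}
\|\hatf-f\|_\infty\lesssim\delta_N\|f\|_\infty^{-1}h^{-\beta-d-1}+\|f\|_\infty h^{\beta-d}.
\end{equation}
In particular, if $\delta_N<c_0\|f\|_\infty^2$, the bandwidth $h^*$ that gives equality in \eqref{eq:small} achieves
\[
\frac{\|\hatf-f\|_\infty}{\|f\|_\infty}\lesssim\Bigl(\frac{\delta_N}{\|f\|_\infty^2}\Bigr)^{\frac{\beta-d}{2\beta+1}}.
\]
\end{theorem}

\begin{proof}
Since $\beta>d$, the function $\fft$ is integrable. The function $\Kft(h\,\cdot)$ is bounded by $\|K\|_{L^1}$ and supported in $\Omega_h$, so Fourier inversion gives
\[
\|\hatf-f\|_\infty\lesssim h^{-d}\sup_{\Omega_h}|\hatfft-\fft|+\int_{\R^d}|\fft(\omega)|\,|\Kft(h\omega)-1|\,d\omega.
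\]
Theorem \ref{thm:fourier} bounds the first term. For the second, Taylor's formula for $e^{-iu\cdot t}$ and the moment conditions on $K$ show that $|\Kft(u)-1|\lesssim1\wedge|u|^p$. Using $|\fft(\omega)|\lesssim\|f\|_\infty|\omega|^{-\beta}$ and substituting $u=h\omega$, we bound the second term by a constant times
\[
\|f\|_\infty h^{\beta-d}\int_{\R^d}|u|^{-\beta}\bigl(1\wedge|u|^p\bigr)\,du.
\]
This integral is finite because $d<\beta<p+d$, which proves \eqref{eq:main}. At $h=h^*$, both terms in \eqref{eq:main} are at most $\|f\|_\infty(h^*)^{\beta-d}$, which proves the last claim.
\end{proof}

We now recover the main theorem of \cite{ALSS}, which is expressed through
\[
\rho_N:=\|r_y\|_\infty\Bigl(\sqrt{\frac\tau N}\vee\frac\tau N\vee\frac{\Gamma(y)}{\sqrt N}\vee\frac{\Gamma(y)^2}{N}\Bigr),\qquad
\Gamma(y):=\frac{\E[\sup_{t\in D}y(t)]}{\|r_y\|_\infty^{1/2}}.
\]

\begin{corollary}[Theorem 3.6 of \cite{ALSS}]\label{cor:source}
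Let Assumptions \ref{ass:smooth} and \ref{ass:kernel} hold with $\beta>d$ and $p>\beta-d$. There is $c_0'>0$ such that, if $\tau\ge1$ and $h\in(0,1)$ satisfy $\rho_N\le c_0'\|f\|_\infty^2h^{3\beta+1}$, then \eqref{eq:target} holds with probability at least $1-2e^{-\tau}$. If in addition $h\asymp(\rho_N/\|f\|_\infty^2)^{1/(3\beta+1)}$, then on the same event
\[
\frac{\|\hatf-f\|_\infty}{\|f\|_\infty}\lesssim\Bigl(\frac{\rho_N}{\|f\|_\infty^2}\Bigr)^{\frac{\beta-d}{3\beta+1}}.
\]
\end{corollary}

\begin{proof}
We have $k_\eta(t,t)\le r_y(t,t)$ and
\[
c\|f\|_\infty\le\fft(0)=\int_D\E[y(t)]\,dt\le2^d\|r_y\|_\infty^{1/2}.
\]
Hence $v\lesssim\|r_y\|_\infty$, and so $\delta_N\lesssim\rho_N$. As $h<1$, the hypothesis implies \eqref{eq:small} for $c_0'$ small, and \eqref{eq:main} implies \eqref{eq:target}. The last claim follows by substitution.
\end{proof}

\begin{remark}
Lemma \ref{lem:logder} is needed only for the better exponent. With the trivial bound $|L(\omega)|\lesssim(1+|\omega|)^\beta$ in its place, the same argument gives exactly the exponents of Corollary \ref{cor:source}. With the lemma, the hypothesis of the corollary can be relaxed to $\rho_N\le c_0'\|f\|_\infty^2h^{2\beta+1}$, so both alternatives in \cite[Theorem 3.4]{ALSS} are covered as well.
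\end{remark}

\subsection{Noise level and lengthscale}\label{sec:snr}
Theorem \ref{thm:space} depends on the noise only through $\sigma^2:=\|k_\eta\|_\infty$. In the high-noise regime it reads as follows.

\begin{corollary}[High-noise regime]\label{cor:noise}
Let Assumptions \ref{ass:smooth} and \ref{ass:kernel} hold with $d<\beta<p+d$. Suppose that $\sigma\ge\|f\|_\infty$, that $\tau\ge1$, and that $N$ exceeds a sufficiently large constant times $\tau\sigma^4/\|f\|_\infty^4$. Then, for $h=h^*$, with probability at least $1-2e^{-\tau}$,
\[
\frac{\|\hatf-f\|_\infty}{\|f\|_\infty}\lesssim\Bigl(\frac{\sigma^2}{\|f\|_\infty^2}\sqrt{\frac\tau N}\Bigr)^{\frac{\beta-d}{2\beta+1}}.
\]
\end{corollary}

\begin{proof}
Here $\delta_N\asymp\sigma^2\sqrt{\tau/N}$, so $\delta_N<c_0\|f\|_\infty^2$ and Theorem \ref{thm:space} applies.
\end{proof}

\begin{remark}
For squared-exponential noise with lengthscale $\lambda\to0$, the quantity $\Gamma(y)$ grows like $\sqrt{\log\lambda^{-d}}$, and \cite[Corollary 3.10]{ALSS} accordingly takes $N\gtrsim\log\lambda^{-d}$. Corollary \ref{cor:noise} is uniform in $\lambda$. The logarithm reappears only if one asks for the failure probability $\lambda^d$ used there, by taking $\tau=\log(2\lambda^{-d})$.
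\end{remark}

\section{Conclusions}
This paper has derived the main recovery guarantee for functional MRA from a scalar exponential moment bound and one algebraic identity. Measuring the autocorrelation error in $L^1$ removes both the chaining argument and the complexity term that it introduces, while the compact support of the signal improves the rate. We make no claim that the exponent $(\beta-d)/(2\beta+1)$ is optimal.

\appendix
\section{Supplementary Materials for Section \ref{sec:theory}}\label{app}

\subsection{Proof of Lemma \ref{lem:concentration}}
Fix $t,t'\in D$. We have $|y(t)|\le\|f\|_\infty+\|k_\eta\|_\infty^{1/2}|g|$ with $g$ standard normal, so $y(t)^2\le v(1+g^2)$ by Cauchy--Schwarz. Hence $\E e^{y(t)^2/(4v)}\le e^{1/4}\sqrt2<2$, and likewise at $t'$. Set $X:=y(t)y(t')/(4v)$. From $|ab|\le(a^2+b^2)/2$ and convexity we obtain $\E e^{|X|}\le2$.

For $|s|\le1$, comparing power series shows that $e^{sx}\le1+sx+s^2(e^{|x|}-1)$. Therefore
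\[
\E e^{sX}\le1+s\E X+s^2\le e^{s\E X+s^2}.
\]
The variable $W(t,t'):=\frac N{4v}(\hatr_y-r_y)(t,t')$ is a sum of $N$ independent copies of $X-\E X$. Taking $s:=\sqrt{\tau/N}\le1$ and using $e^{|x|}\le e^x+e^{-x}$, we get
\[
\E e^{s|W(t,t')|}\le2e^{Ns^2}=2e^\tau.
\]

We now average over $D\times D$, which has volume $4^d$. By the Jensen inequality and Tonelli's theorem,
\[
\E\exp\bigl(s\,4^{-d}\|W\|_{L^1(D\times D)}\bigr)\le4^{-d}\iint_{D\times D}\E e^{s|W(t,t')|}\,dt\,dt'\le2e^\tau.
\]
By Markov's inequality, $s\,4^{-d}\|W\|_{L^1(D\times D)}\le2\tau$ with probability at least $1-2e^{-\tau}$. This is the same as $\|\hatr_y-r_y\|_{L^1(D\times D)}\le8\cdot4^dv\sqrt{\tau/N}=\delta_N$. \qed

\subsection{Proof of Lemma \ref{lem:logder}}
Fix a smooth, compactly supported $\chi:\R^d\to\C^d$ with $\chi(t)=-it$ on $D$. Then $\nabla\fft=(\chi f)^{\ft}=(2\pi)^{-d}\chi^{\ft}*\fft$. Since $1+|\omega|\le(1+|\omega-\xi|)(1+|\xi|)$, Assumption \ref{ass:smooth} gives
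\[
|L(\omega)|\le\int_{\R^d}|\chi^{\ft}(\xi)|\,\frac{|\fft(\omega-\xi)|}{|\fft(\omega)|}\,d\xi\le\frac Cc\int_{\R^d}|\chi^{\ft}(\xi)|(1+|\xi|)^\beta\,d\xi.
\]
The last integral does not depend on $\omega$ or $f$, and it is finite because $\chi^{\ft}$ is a Schwartz function. \qed

\end{document}
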